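# How Many Nearest Neighbors Are Needed to Detect a Change in Skewness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-point tests on $k$-nearest neighbor graphs are used to detect changes in the shape of a high-dimensional distribution. We determine when they can do so for skewness and kurtosis. We consider $n$ independent observations in $\mathbb R^d$ whose coordinates are i.i.d., with all moments finite and a density bounded below on an interval. The graph is the exact Euclidean one, and the mean and variance do not change. If the kurtosis does not change either, the law of the graph, edge lengths included, moves by at most $d^{o(1)}\sqrt{nk/d}$ in total variation. Hence every test on the graph is asymptotically powerless when $nk\le d^{1-\epsilon}$. Conversely, the max-type edge-count scan detects a fixed change in skewness once $nk\ge d$, and a fixed change in kurtosis however large $d$ is. These two positive results assume $k\le n^{1-\epsilon}$, $d\ge n^\epsilon$, and a change-point at least $\epsilon n$ from both ends. For $k=n^\beta$ with $0\le\beta<1$, a change in skewness at constant kurtosis therefore needs a sequence of length $d^{1/(1+\beta)+o(1)}$.

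## I. Introduction

Long sequences of high-dimensional measurements are often segmented with little knowledge of how the segments differ. Graph-based methods suit this task because they need only a record of which observations are close to each other. A sparser record makes the method faster, so it is important to know which changes a sparse graph still retains.

Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^d$ be independent. We test
$$H_0:\ \mathbf y_i\sim F_0\ \text{ for all } i$$
against
$$H_1:\ \mathbf y_i\sim F_0\ \text{ for } i\le\tau,\qquad \mathbf y_i\sim F_1\ \text{ for } i>\tau .$$
Building on [2], [3], Liu and Chen [1] developed a fast scan for this problem on a directed $k$-nearest neighbor ($k$-NN) graph, exact or approximate. Their simulations use $k=5$ and report power against changes in mean, variance, covariance, skewness and kurtosis. The last two experiments each change more than one feature. The kurtosis experiment replaces standard normal coordinates by $t$ coordinates, which also changes the variance. The skewness experiment replaces normal coordinates by $\chi^2_\nu$ coordinates, which also raises the kurtosis by $12/\nu$. This leaves open whether the graph responds to skewness itself.

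The existing theory does not answer this question. In fixed dimension, nearest neighbor tests are consistent [4], and their detection thresholds have been studied for fixed and growing $k$ [5], [6]. Reference [7] derived local power on the 1-NN graph for Gaussian location and scale alternatives with $d$ of order $\log n$. Reference [8] treated fixed $n$ with $d\to\infty$, and modified the distance to reach further alternatives.

The closest work on higher moments concerns kernel tests. Reference [9] showed that two-sample tests based on the energy distance, or on smooth isotropic kernels with the usual bandwidth, have trivial power when the first two moments agree and $n=o(d^{3/2})$. That result concerns particular statistics. A bound for all statistics requires total variation estimates. For example, the off-diagonal Gram matrix of i.i.d. log-concave entries is close to a Gaussian matrix when $d\gg n^3\log^2d$ [10].

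In this paper, we show that for i.i.d. coordinates and the exact graph, the deciding quantity is the number of edges per dimension, $nk/d$. Suppose that the mean, variance and kurtosis stay fixed. Under the conditions of Section II, no test on the graph detects a change in skewness when $nk\le d^{1-\epsilon}$, and the scan of [1] detects it when $nk\ge d$. For fixed $k$, the impossibility result reaches down to $d=n^{1+\epsilon}$. There the Gram matrix is far from Gaussian, and a denser graph on the same data does reveal the change. We also show that a change in kurtosis is detected with no upper limit on $d$.

## II. Setting and Statistic

Let $F_b=\mu_b^{\otimes d}$ for $b=0,1$, where $\mu_0,\mu_1$ are fixed laws on $\mathbb R$. Throughout, we assume that each $\mu_b$ has

- mean 0, variance 1, and finite moments of all orders;
- a density that is bounded away from zero on some interval.

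Any common mean and variance can be reduced to these without altering the graph. Write $\gamma_b$ and $\kappa_b$ for the third and fourth moments of $\mu_b$. For example, a centered exponential law and its reflection have $\gamma_0=-\gamma_1=2$ and $\kappa_0=\kappa_1=9$.

Let $G$ be the directed graph joining each observation to its $k$ nearest neighbors in Euclidean distance. Let $G^+$ be $G$ together with the lengths of its edges, and let $\deg_j$ be the in-degree of $j$. Let $R_1(t)$ and $R_2(t)$ count the edges with both ends in $\{1,\dots,t\}$ and in $\{t+1,\dots,n\}$, respectively. Following [1], put
$$R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad R_{\rm diff}(t)=R_1(t)-R_2(t).$$
Standardizing by the permutation mean $\mathsf E_P$ and variance $\mathsf{var}_P$ gives $Z_w(t)$ and $Z_{\rm diff}(t)$, with $0/0=0$. Set $M(t)=\max(Z_w(t),|Z_{\rm diff}(t)|)$.

Fix $\epsilon\in(0,1/2)$ and $\alpha\in(0,1)$. The *scan test* rejects when $\max_{\epsilon n\le t\le(1-\epsilon)n}M(t)$ exceeds its permutation $(1-\alpha)$-quantile $c_\alpha(G)$. We use the following elementary facts, which are checked in Supplement A.5:
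$$\mathsf{var}_PR_w(t)\le2nk,\qquad c_\alpha(G)\le C\log n, \tag{1}$$
$$R_{\rm diff}(t)-\mathsf E_PR_{\rm diff}(t)=\sum_{j\le t}(\deg_j-k),\qquad \mathsf{var}_PR_{\rm diff}(t)\le\sum_j\deg_j^2 . \tag{2}$$
The positive results are stated in the regime
$$n\to\infty,\qquad \epsilon n\le\tau\le(1-\epsilon)n,\qquad 1\le k\le n^{1-\epsilon},\qquad d\ge n^{\epsilon}. \tag{3}$$

## III. Types of Changes the Graph Can Detect

### A. A limit for all tests on the graph

**Theorem 1.** *Suppose $\kappa_0=\kappa_1$. For every $\delta>0$ there is $C=C(\delta,\mu_0,\mu_1)$ such that, for all $d$, $\tau$ and $1\le k<n$,*
$$\mathrm{TV}\big(\mathcal L_{H_0}(G^+),\mathcal L_{H_1}(G^+)\big)\le Cd^{\delta}\sqrt{\frac{nk}{d}} .$$
*In particular, if $d\to\infty$ and $nk\le d^{1-\epsilon}$, every level-$\alpha$ test based on $G^+$ has power at most $\alpha+o(1)$, even if it knows $\tau,\mu_0,\mu_1$.*

The proof is in Supplement A.2. We exchange the $d$ coordinates one at a time, as in Lindeberg's method, and let the remaining coordinates smooth the test. The smoothing uses Malliavin integration by parts on a uniform component of the law, a device found in [11]. A related use of vector fields for Gram matrices appears in [10].

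The main step is to confine this integration by parts to pairs of observations that are almost edges. They form a fraction at most $d^{o(1)}k/n$ of all pairs, which gains a factor of about $\sqrt{k/n}$. An iterated cumulant expansion [12] controls the Taylor remainder up to $n=d^{1-\delta}$.

**Remark 1.** Applied with $k'$ in place of $k$, Theorem 1 covers every approximate graph computed from the $k'$-NN lists, their lengths, and independent randomness. It does not cover a search whose errors depend on the raw coordinates, such as a $kd$-tree search stopped early.

### B. Change in skewness

The edge-count statistic attains the exponent in Theorem 1 without using the edge lengths.

**Theorem 2.** *Suppose $\kappa_0=\kappa_1=\kappa$ and $\gamma_0\ne\gamma_1$. Assume (3) and $d\le n^2$, and put $\pi=(n-\tau)/n$. Under $H_1$,*
$$R_w(\tau)-\mathsf E_PR_w(\tau)=\Big(\frac43+o_p(1)\Big)\pi^2(1-\pi)^2(\gamma_1-\gamma_0)^2\Big(\frac{2\log(n/k)}{\kappa+3}\Big)^{3/2}\frac{nk}{\sqrt d}+O_p(\sqrt{nk}).$$
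*If $nk\ge d$, the power of the scan test tends to one.*

The proof is in Supplement A.3. An inner product between observations from $F_a$ and $F_b$ has third moment $d\gamma_a\gamma_b$, which tilts edges slightly toward their own segment. The difficulty is the variance under $H_1$, because high-dimensional neighbor graphs have vertices of very large in-degree [13], [14]. We bound one part by the leave-one-out argument of [15]. In the other part, the leading contribution of these vertices cancels between the two segments.

**Remark 2.** Let $k$ be of order $n^\beta$ with $0\le\beta<1$, and let $d=n^{s+o(1)}$ with $s>0$. For the change in Theorem 2, the scan is consistent if $s<1+\beta$, and all tests on $G^+$ are powerless if $s>1+\beta$. Thus the 5-NN graph needs $d^{1+o(1)}$ observations, whereas $d^{1/2+\eta}$ suffice for a dense enough graph, for any $\eta>0$.

### C. Change in kurtosis

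**Theorem 3.** *Suppose $\kappa_0\neq\kappa_1$ and assume (3). There is $c>0$ such that, under $H_1$, $|Z_{\rm diff}(\tau)|\ge n^c$ with probability tending to one. Hence the power of the scan test tends to one, with no upper bound on $d$.*

The proof is in Supplement A.4. Kurtosis sets the spread of the squared norms, and observations of small norm attract edges [13], [14]. Almost all edges therefore end in the segment with the larger kurtosis. After standardization, the normal-to-chi-square change of [1] falls under Theorem 3. It stays detectable in dimensions where Theorem 1 rules out detecting any change in skewness at constant kurtosis.

## IV. Conclusion

For i.i.d. coordinates with unchanged mean and variance, the exact $k$-NN graph detects a change in the fourth moment more easily than a change in the third. In regime (3), kurtosis is detected at every dimension. Skewness at constant kurtosis requires about $d$ edges, and no other statistic of the graph improves the exponent achieved by the edge-count scan.

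This limitation belongs to the Euclidean graph: the sum of the cubed coordinates detects the same change easily. We have not removed the factor $d^{o(1)}$ between Theorems 1 and 2, and we do not treat dependent coordinates.

## Supplement A. Proofs

Constants $c,C>0$ depend only on $\mu_0,\mu_1$ and fixed parameters. We take $d$ large and $\delta$ small. The norm $\|\cdot\|$ is the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor, and $\Phi$ is the standard normal distribution function. A quantity is *negligible* if it is $O(d^{-A})$ with $A$ as large as we wish. In every proof, $n$ is at most a power of $d$.

By the density assumption, a variable with law $\mu_0$ or $\mu_1$ can be written as
$$B\varphi(Z)+(1-B)V. \tag{4}$$
Here $B,Z,V$ are independent, $B$ is Bernoulli with positive mean, $Z$ is standard normal, and $\varphi$ is a nonconstant affine function of $\Phi$. Thus $\varphi(Z)$ is uniform on an interval.

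### A.1 A local expansion for distances

Define
$$T(y,z)=\frac{\|y-z\|^2-\|y\|^2-d}{\sqrt d}=\frac1{\sqrt d}\sum_{\nu=1}^d(z_\nu^2-1-2y_\nu z_\nu).$$
The neighbors of $y$ are ordered by $T(y,\cdot)$.

Let $m\in\{1,2\}$. Let $y^1,\dots,y^m,z$ have mutually independent coordinates, each with law $\mu_0$ or $\mu_1$. Suppose the coordinates of $z$ share a fourth moment $\kappa$. Put
$$\zeta_\nu=(z_\nu^2-1-2y^l_\nu z_\nu)_{l\le m},\qquad \Lambda=d^{-1}\sum_\nu\mathsf E\zeta_\nu^{\otimes3}.$$
Let $Q$ be the conditional law of $(T(y^l,z))_{l\le m}$ given the $y^l$, and let $\Sigma$ be its covariance. The matrix $\Sigma^*=\mathsf E\Sigma$ has diagonal entries $\sigma^2=\kappa+3$ and off-diagonal entries $\kappa-1$. Let $Q^*=N(0,\Sigma^*)$, with density $q^*$, and set
$$H_r(s)=\mathbf 1_{\{\|s\|\le\log d\}}\frac{(-1)^r\nabla^rq^*(s)}{q^*(s)},\qquad \ell=\frac12\langle\Sigma-\Sigma^*,H_2\rangle+\frac{\langle\Lambda,H_3\rangle}{6\sqrt d}.$$

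**Lemma 1.** *Fix $\delta>0$. For $(y^l)$ outside an event of negligible probability, $Q$ is within negligible total variation distance of a probability measure $(1+u)Q^*$ with*
$$\sup|u|\le d^{-1/2+\delta},\qquad \sup|u-\ell|\le d^{-1+\delta}.$$

*Proof.* This is the classical Edgeworth argument [16]. Fix a large integer $R$, and let $\Lambda_y$ be the conditional version of $\Lambda$. By Rosenthal's and Markov's inequalities, the following hold outside a negligible event:

1. $d^{-1}\sum_\nu|y^l_\nu|^{R+1}\le C$ for each $l$.
2. $\Sigma-\Sigma^*$ and $\Lambda_y-\Lambda$ are $O(d^{-1/2+\delta/3})$.
3. For at least $cd$ indices $\nu$, the coefficients of $z_\nu^2$ and $z_\nu$ in $t\cdot\zeta_\nu$ form a vector of norm at least $c\|t\|$, for all $t$.

For $m=1$, every index has the third property. For $m=2$, it suffices that $y^1_\nu,y^2_\nu$ are bounded and $|y^1_\nu-y^2_\nu|\ge c$.

For $\|t\|\le\log d$, expand the logarithms of the $d$ characteristic functions and exponentiate. This gives
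$$\widehat Q(t)=e^{-t^T\Sigma t/2}\Big(1+\sum_{r=1}^{R-2}d^{-r/2}P_r(it)\Big)+O(d^{-(R-1)/2}\log^Cd).$$
The polynomials $P_r$ have bounded coefficients and vanish at zero, and $P_1(t)=\langle\Lambda_y,t^{\otimes3}\rangle/6$. Let $e$ be the inverse Fourier transform of the main term.

For $U$ uniform on an interval, the characteristic function of $(U^2,U)$ has modulus at most $(1+c\|t\|^2)^{-1/4}$. Indeed, its covariance is nonsingular, its modulus is below one away from zero, and it is $O(\|t\|^{-1/2})$ by van der Corput's lemma.

Represent the $z_\nu$ by (4). Let $Q'$ be the part of $Q$ on which at least $c'd$ of the indices in item 3 have $B=1$. For small $c'$, the discarded mass is exponentially small, and
$$|\widehat{Q'}(t)|\le(1+c\|t\|^2/d)^{-c'd/4}.$$
The integral of this bound over $\|t\|>\log d$ is negligible. By Fourier inversion, the density of $Q'$ differs from $e$ by a uniformly negligible amount once $R$ is large.

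The function $e$ has integral one and negligible absolute integral outside the ball of radius $\log d$. Hence $Q$ also has negligible mass outside the ball. On the ball, item 2 gives $e/q^*=1+\ell+O(d^{-1+2\delta/3}\log^Cd)$. Take $u=e/q^*-1$ on the ball and $u=0$ elsewhere, and subtract its negligible $Q^*$-mean. ∎

### A.2 Proof of Theorem 1

If $n>d^{1-\delta}$, the bound is trivial. Assume $n\le d^{1-\delta}$ throughout this subsection. Let $\mathbb S$ be the space of symmetric $n\times n$ matrices.

**Lemma 2.** *Let $Y$ have $n$ rows, between $cd$ and $d$ columns, and independent entries represented by (4). There is a random $\chi\in[0,1]$ such that $\mathsf P(\chi<1)$ is negligible, $\|Y\|_{\rm op}\le3\sqrt d$ on $\{\chi>0\}$, and the following holds.*

*Let $N=N(B,V,Z)\in\mathbb S$ be locally Lipschitz in $Z$, with $N$ and $\nabla_ZN$ bounded on $\{\chi>0\}$. There is a random variable $S(N)$, linear in $N$, such that for all $f\in C_b^1(\mathbb S)$ and $p\ge2$,*
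$$\mathsf E\big[\chi\langle\nabla f(YY^T),N\rangle\big]=\mathsf E\big[f(YY^T)S(N)\big],$$
$$\|S(N)\|_{L^p}\le C_pd^{-1/2}\big\|\mathbf 1_{\{\chi>0\}}(\|N\|+\|\nabla_ZN\|)\big\|_{L^p}.$$

*Proof.* Let $\Theta_i$ be the diagonal matrix with entries $\partial Y_{i\nu}/\partial Z_{i\nu}$. These entries and their derivatives are bounded. Put $\Gamma_i=Y\Theta_i^2Y^T$.

Both $\Gamma_i$ and $YY^T$ are sums, over columns, of independent positive semidefinite matrices. The mean of each summand is diagonal, with entries between $c$ and $C$. The probability that some column has squared norm above $d^{1-\delta/2}$ is negligible, and so is the effect of this truncation on the means.

We use the matrix Chernoff bound [17]. If the summands have operator norm at most $L$ and the mean of their sum has spectrum in $[\lambda_-,\lambda_+]$, then the sum has spectrum in $[\lambda_-/2,2\lambda_+]$ except with probability $2ne^{-\lambda_-/(8L)}$. Thus, outside a negligible event,
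$$\|Y\|_{\rm op}\le2\sqrt d,\qquad \min_i\lambda_{\min}(\Gamma_i)\ge2c_0d$$
for a constant $c_0>0$.

Let $\chi$ be a product of Lipschitz cutoffs in $\|Y\|_{\rm op}/\sqrt d$ and $\min_i\lambda_{\min}(\Gamma_i)/d$. Choose it equal to one on the event above, and zero when the first quantity exceeds 3 or the second is below $c_0$. A dot will denote the derivative in a direction $\dot Z$. On the support of $\chi$ we have $\|\dot\Gamma_i\|_{\rm op}\le Cd\|\dot Z\|$, so $\|\nabla_Z\chi\|\le C$.

On this support, define a vector field $U$ in $Z$-space whose $i$th row is
$$U_i=\Theta_iY^Tw_i,\qquad w_i=\tfrac12\Gamma_i^{-1}Ne_i .$$
Along $U$ we have $\dot YY^T=N/2$, so the derivative of $YY^T$ is $N$. Also $\|w_i\|\le C\|Ne_i\|/d$ and $\|U\|\le Cd^{-1/2}\|N\|$.

With $N$ held constant,
$$\dot U_i=\dot\Theta_iY^Tw_i+\Theta_i\dot Y^Tw_i-\Theta_iY^T\Gamma_i^{-1}\big(\dot Y\Theta_i^2Y^T+2Y\Theta_i\dot\Theta_iY^T+Y\Theta_i^2\dot Y^T\big)w_i .$$
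As linear maps of $\dot Z$, the expressions $\dot\Theta_iY^Tw_i$ and $\dot Y^Tw_i$ have Hilbert–Schmidt norm at most $C\sqrt d\|w_i\|$. That of $\dot Y\Theta_i^2Y^Tw_i$ is at most $C\sqrt{nd}\|w_i\|$. Since $\|Y^T\Gamma_i^{-1}\|_{\rm op}\le Cd^{-1/2}$, we obtain $\|\nabla_ZU_i\|\le Cd^{-1/2}\|Ne_i\|$. Summing over $i$ and allowing $N$ to vary gives
$$\|\chi U\|+\|\nabla_Z(\chi U)\|\le Cd^{-1/2}\mathbf 1_{\{\chi>0\}}(\|N\|+\|\nabla_ZN\|)\quad\text{a.e.}$$

Let $S(N)=\langle Z,\chi U\rangle-\operatorname{div}_Z(\chi U)$. The identity is Gaussian integration by parts given $(B,V)$. Meyer's inequality [18, Section 1.5] bounds the $L^p$ norm of such a Gaussian divergence by $C_p$ times the sum of the $L^p$ norms of the field and its Hilbert–Schmidt gradient, with $C_p$ independent of dimension. This proves the estimate. ∎

The next lemma improves the trivial bound $Cn^{p/2}$ to its square root.

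**Lemma 3.** *Let $x\in\mathbb R^n$ have independent entries with laws in $\{\mu_0,\mu_1\}$. For each integer $p\ge0$ there are $J$ and $C$ with the following property. If $\Psi:\mathbb S\to(\mathbb R^n)^{\otimes p}$ is smooth and $\sup\|\nabla^j\Psi\|\le d^{-j/2}$ for $0\le j\le J$, then*
$$|\mathsf E\langle\Psi(xx^T),x^{\otimes p}\rangle|\le Cn^{p/4}.$$

*Proof.* We prove the bound
$$C\big(n^{p/4}+n^{p/2}(n/d)^{m/2}\big) \tag{5}$$
for all integers $m,p\ge0$, with $J,C$ depending on both. A large $m$ then gives the lemma. The cases $m=0$ and $p=0$ are immediate. We induct on $m$, and for given $m$ on $p$.

Write the expectation as $\sum_j\mathsf E\,x_jf_j(x)$, where $f_j(x)=\langle\Psi(xx^T),e_j\otimes x^{\otimes(p-1)}\rangle$. If $c_{j,r}$ are the cumulants of $x_j$, then
$$\mathsf E\,x_jf_j=\sum_{r=1}^R\frac{c_{j,r+1}}{r!}\mathsf E\,\partial_j^rf_j+\text{error}.$$
This identity is exact for polynomials in $x_j$ of degree at most $R$. By Taylor's theorem, for any fixed $q$ the error is at most $C\,\mathsf E\sup_{x_j}(1+|x_j|)^{-q}|\partial_j^{R+1}f_j|$.

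We have $\partial_j(xx^T)=e_jx^T+xe_j^T$ and $\partial_j^2(xx^T)=2e_je_j^T$. Hence $\partial_j^rf_j$ is a sum of a bounded number of terms indexed by $a_0+a_1+2a_2=r$, with $a_0\le p-1$. Each term pairs $\nabla^{a_1+a_2}\Psi(xx^T)$ with $r+1$ copies of $e_j$ and
$$p'=p-1-a_0+a_1$$
copies of $x$.

At $r=R+1$ we have $a_1+a_2\ge(R+1-p)/2$. The errors therefore sum to at most $Cn^{1+p/2}(n/d)^{(R+1-p)/4}$, which is bounded for large $R$.

For $r\le R$, the sum over $j$ contracts against $\sum_jc_{j,r+1}e_j^{\otimes(r+1)}$, a tensor of norm $O(\sqrt n)$. Each resulting term is $O(\sqrt n\,d^{-(a_1+a_2)/2})$ times an expectation of the original form, with $p'$ in place of $p$ and at most $R$ fewer controlled derivatives.

If $a_1+a_2\ge1$, apply (5) with $(m-1,p')$ and use
$$\sqrt n\,d^{-(a_1+a_2)/2}n^{p'/4}\le n^{p/4},\qquad \sqrt n\,d^{-(a_1+a_2)/2}n^{p'/2}\le n^{p/2}\sqrt{n/d}.$$
If $a_1=a_2=0$, then $p'\le p-2$, and (5) with $(m,p')$ suffices. ∎

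**Step 1: reduction to one coordinate.** For $W\in\mathbb S$, put $\rho_{ij}=W_{ii}+W_{jj}-2W_{ij}$. Let $\rho_{i(k)}$ be the $k$th smallest of the $\rho_{ij}$ with $j\ne i$, and set
$$m_{ij}(W)=\min\big(\rho_{ij}-\rho_{i(k)},\ \rho_{ij}-\rho_{j(k)}\big).$$
Regarding the $\rho_{ij}$ as squared distances extends any test based on $G^+$ from Gram matrices to a Borel function $F:\mathbb S\to[0,1]$. This function is locally constant in the off-diagonal entry $W_{ij}$ wherever $m_{ij}>0$.

The Gram matrix has a density under both hypotheses. We may therefore mollify $F$ on an arbitrarily small scale, provided our bounds are uniform in that scale. So assume that $F$ has bounded derivatives of all orders and
$$\partial F/\partial W_{ij}=0\quad\text{where } m_{ij}>\sqrt d,\quad i\ne j. \tag{6}$$

Exchange the $d$ columns of the $n\times d$ data matrix one at a time. Let $x,x'$ be the two versions of the current column, and let $W'$ be the Gram matrix of the other columns. It suffices to prove
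$$|\mathsf EF(W'+xx^T)-\mathsf EF(W'+x'x'^T)|\le Cd^{-1+\delta}\sqrt{nk/d}. \tag{7}$$

**Step 2: few pairs are almost edges.** Let $E_{ij}=\{m_{ij}(W')\le2\sqrt d\}$. We claim that
$$\mathsf P(E_{ij})\le Cd^\delta k/n. \tag{8}$$
We may assume $kd^{\delta/2}\le n/2$. Define $\lambda\ge0$ by $n\Phi(-\lambda)=kd^{\delta/2}$, so that $\lambda\le\sqrt{2\log d}$.

Apply Lemma 1 in dimension $d-1$. Given row $i$, the values of $T$ from that row to the other rows are independent. By Chernoff's bound, at least $k$ of them are below $-\sigma\lambda$, outside a negligible event. In that case, $\rho_{ij}\le\rho_{i(k)}+2\sqrt d$ forces the $j$th value below $-\sigma\lambda+3$. This has probability at most $Ce^{C\lambda}\Phi(-\lambda)$. The same argument with $i,j$ interchanged proves (8).

**Step 3: derivative bounds.** Divide the other columns into $J$ nearly equal blocks, with $J$ a large constant. Let $\chi_l,S_l$ be given by Lemma 2 for block $l$, and put
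$$g(A)=\mathsf E[\chi_1\cdots\chi_JF(W'+A)],\qquad A\in\mathbb S.$$
This differs negligibly from $\mathsf EF(W'+A)$, uniformly in $A$.

Restricted to constant matrices, the $S_l$ are independent random elements of $\mathbb S$. For a linear map $L$ into a Euclidean space, Lemma 2 and Minkowski's inequality in $L^{p/2}$ give $\big\|\,\|LS_l\|\,\big\|_{L^p}\le C_pd^{-1/2}\|L\|$. Iterating, for every $\mathcal T\in\mathbb S^{\otimes r}$,
$$\|\langle\mathcal T,S_1\otimes\dots\otimes S_r\rangle\|_{L^p}\le C_pd^{-r/2}\|\mathcal T\|. \tag{9}$$
One integration by parts in each of $r$ blocks now yields
$$\sup_A\|\nabla^rg(A)\|\le Cd^{-r/2},\qquad r\le J. \tag{10}$$

Suppose that one of the $r$ matrix slots of $\mathcal T$ is supported off the diagonal. We claim the stronger bound
$$|\langle\nabla^rg(0),\mathcal T\rangle|\le Cd^{\delta}\sqrt{k/n}\;d^{-r/2}\|\mathcal T\|. \tag{11}$$
By symmetry, take this slot to be the first. Integrating by parts in blocks $2,\dots,r$ gives
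$$\langle\nabla^rg(0),\mathcal T\rangle=\mathsf E\big[\chi_1\chi_{r+1}\cdots\chi_J\langle\nabla F(W'),N\rangle\big],\qquad N=\mathcal T(\cdot,S_2,\dots,S_r).$$
The matrix $N$ has zero diagonal and is independent of block 1.

Let $\psi$ equal 1 on $(-\infty,1]$, equal 0 on $[2,\infty)$, and be linear in between. By (6), we may replace $N_{ij}$ with $N_{ij}\psi(m_{ij}(W')/\sqrt d)$.

On $\{\chi_1>0\}$, each $\rho_{ij}$ has gradient $O(\sqrt d)$ in the Gaussian variables of block 1. The same holds almost everywhere for the order statistics $\rho_{i(k)}$. Thus the new factor and its gradient are both bounded by $C\mathbf 1_{E_{ij}}$. Lemma 2, applied conditionally on the other blocks, bounds the expectation by
$$Cd^{-1/2}\Big(\sum_{i\ne j}\mathsf EN_{ij}^2\mathbf 1_{E_{ij}}\Big)^{1/2}\le Cd^{-1/2}\Big(\sum_{i\ne j}\|N_{ij}\|_{L^{2p}}^2\,\mathsf P(E_{ij})^{1-1/p}\Big)^{1/2}.$$
By (9), $\sum_{i\ne j}\|N_{ij}\|_{L^{2p}}^2\le Cd^{-(r-1)}\|\mathcal T\|^2$. Taking $p\ge1/\delta$ and using (8) and $k/n\ge1/d$ proves (11).

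**Step 4: matching moments.** Expand $s\mapsto\mathsf Eg(sxx^T)$ about zero, with a remainder of order $K\ge4/\delta$. Apply Lemma 3 with $p=2K$ and $\Psi(A)=cd^{K/2}(\nabla^Kg)(sA)$. By (10), this is allowed when $J$ is large. The remainder at $s=1$ is then at most $C(n/d)^{K/2}\le Cd^{-2}$. The same holds for $x'$.

It remains to bound $\langle\nabla^rg(0),\mathcal T_r\rangle$ for $r<K$, where
$$\mathcal T_r=\mathsf Ex^{\otimes2r}-\mathsf Ex'^{\otimes2r}.$$
An entry of $\mathcal T_r$ vanishes if some index occurs once. Since $\kappa_0=\kappa_1$, it also vanishes if every index occurs two or four times. Hence $\mathcal T_r=0$ for $r\le2$. In general, a nonzero entry has at most $r-1$ distinct indices, so $\|\mathcal T_r\|^2\le Cn^{r-1}$.

Split $\mathcal T_r$ according to its first off-diagonal slot, and apply (11) to these $r$ pieces. In the remaining piece all slots are diagonal, so all multiplicities are even and one is at least six. This piece has squared norm at most $Cn^{r-2}$, and we apply (10). Altogether,
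$$|\langle\nabla^rg(0),\mathcal T_r\rangle|\le Cd^{-1+\delta}\sqrt k\,(n/d)^{(r-2)/2}.$$
Since $r\ge3$, this proves (7) and the theorem. ∎

### A.3 Proof of Theorem 2

Here $n\ge\sqrt d$ and $k/n\le d^{-\epsilon/2}$. Put $\lambda=\sqrt{2\log(n/k)}$ and $\omega=d^{-1/2+\delta}$.

For a query point $y$, let $f(y)$ count the indices $j>\tau$ among its $k$ nearest observations. A subscript $-j$ means that observation $j$ is deleted first. Then
$$|f(y)-f_{-j}(y)|\le\mathbf 1\{j\text{ is among the $k$ nearest to }y\}. \tag{12}$$
Define $h=\int f\,d(F_1-F_0)$, a function of the sample.

**Step 1: the mean of $h$.** Draw $y\sim F_a$ independently of the sample, and condition on $y$ outside the exceptional events of Lemma 1. At negligible cost, we may take the independent variables $T_j=T(y,\mathbf y_j)$ to have laws $(1+u_b)Q^*$, where $b=\mathbf 1_{\{j>\tau\}}$. Put
$$v=\frac{1+u_1}{1+u_0}-1=\ell_1-\ell_0+O(\omega^2).$$

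Condition further on the order statistics $T_{(1)}<\dots<T_{(n)}$, and write $v_j=v(T_{(j)})$. The set $I$ of ranks held by the second segment has size $n-\tau$ and probability proportional to $\prod_{j\in I}(1+v_j)$.

Any ordered pair of distinct ranks can be carried to any other by a permutation moving at most four ranks. The probabilities $\mathsf P(l\in I,j\notin I)$ therefore agree up to factors $1+O(\omega)$. They sum to $\tau(n-\tau)$. With $\pi'=\tau(n-\tau)/(n(n-1))$, it follows that
$$\mathsf P(j\in I)-\mathsf P(l\in I)=\mathsf P(l\in I,j\notin I)\Big(\frac{1+v_j}{1+v_l}-1\Big)=\pi'(v_j-v_l)+O(\omega^2).$$
Averaging over $l$ and summing over $j\le k$ gives
$$\mathsf E[f(y)\mid y]=k\pi+\pi'\,\mathsf E\Big[\sum_{j\le k}v_j-\frac kn\sum_{j\le n}v_j\ \Big|\ y\Big]+O(k\omega^2). \tag{13}$$

Fix a small $\eta>0$. Chernoff's bound gives $T_{(k)}\le-(1-\eta)\sigma\lambda$ outside a negligible event. The normal tail bound gives $\mathsf E\sum_j|T_j|^3\mathbf 1\{T_j<-(1+\eta)\sigma\lambda\}=o(k)$. As $\eta$ is arbitrary, uniformly in the permitted $y$,
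$$\mathsf E\frac1k\sum_{j\le k}H_3(T_{(j)})=-(1+o(1))\frac{\lambda^3}{\sigma^3},\qquad \mathsf E\frac1k\sum_{j\le k}|H_2(T_{(j)})|=O(\lambda^2).$$
The corresponding averages over all $j\le n$ are $O(1)$.

The conditional variances in the two segments differ by $-4(\gamma_1-\gamma_0)d^{-1}\sum_\nu y_\nu$, which has expected absolute value $O(d^{-1/2})$. So the $H_2$ term contributes only $O(k\lambda^2/\sqrt d)$ to $\mathsf Ef(y)$. For the $H_3$ term, a query from $F_a$ and an observation from $F_b$ give
$$\Lambda=\int(z^2-1)^3\,d\mu_b(z)+12(\kappa-1)-8\gamma_a\gamma_b. \tag{14}$$
Average (13) over $y$, and subtract the case $a=0$ from the case $a=1$. We obtain
$$\mathsf Eh=\Big(\frac43+o(1)\Big)\pi(1-\pi)(\gamma_1-\gamma_0)^2\frac{k\lambda^3}{\sigma^3\sqrt d}. \tag{15}$$

The Efron–Stein inequality and (12) give $\mathsf{var}(f(y)\mid y)\le k$. Together with (13), this also shows that
$$\mathsf{var}f(y)\le C(k+k^2\omega^2). \tag{16}$$

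**Step 2: the variance of $h$.** Let $\mathsf E_{aa'}$ include independent queries $y\sim F_a$ and $y'\sim F_{a'}$. By the Efron–Stein inequality,
$$\mathsf{var}\,h\le\sum_j\mathsf E(h-h_{-j})^2=\sum_{a,a'\in\{0,1\}}(-1)^{a+a'}\mathsf E_{aa'}\Xi, \tag{17}$$
where
$$\Xi=\sum_j(f(y)-f_{-j}(y))(f(y')-f_{-j}(y')).$$
This is a fixed function of the pairs $\xi_j=(T(y,\mathbf y_j),T(y',\mathbf y_j))$. It is determined by the ordered lists of the $k+1$ nearest observations to each query. Its absolute value is at most the number of $k$-nearest neighbors that the queries share.

Define $\lambda_0$ by $n\Phi(-\lambda_0)=kd^\delta$, and call a value *low* if it is below $-\sigma\lambda_0$. Let $\Xi^\circ=\Xi$ if each query has at least $k+1$ low values, and let $\Xi^\circ=0$ otherwise. By Lemma 1 and Chernoff's bound, replacing $\Xi$ by $\Xi^\circ$ has a negligible effect. Censor each $\xi_j$ by replacing it with a single fixed symbol when neither coordinate is low. Then $\Xi^\circ$ is a function of the censored pairs.

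Let $q$ be the $Q^*$-probability that both coordinates are low, and put $\theta=2/(\kappa+1)\le1$. The sum of the coordinates has variance $4(\kappa+1)$. Hence
$$q\le e^{-(1+\theta)\lambda_0^2/2},\qquad nq\le kd^{3\delta}(k/n)^\theta. \tag{18}$$

If $8k>d^{1-3\delta}$, then (17) and Lemma 1 give, up to a negligible term,
$$\mathsf{var}\,h\le Cnq\le Ck^2d^{-1+6\delta}(k/n)^\theta.$$

Suppose instead that $8k\le d^{1-3\delta}$. Let $\mathsf E^*$ refer to independent pairs with law $Q^*$. For bounded $v$, let $\tilde v$ be the centered conditional expectation of $v$ under $Q^*$, given the censored pair. It is constant outside a set of probability at most $2kd^\delta/n$, so
$$\mathsf E^*\tilde v^2\le8(kd^\delta/n)\sup|v|^2 .$$

Let $u_j,\ell_j$ be the functions of Lemma 1 for $\xi_j$. Given the queries, and up to negligible errors, the censored pairs have likelihood ratio $L=\prod_j(1+\tilde u_j)$. We have $s:=\sum_j\mathsf E^*\tilde u_j^2\le8kd^{-1+3\delta}\le1$. By orthogonality,
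$$\Big\|L-1-\sum_j\tilde\ell_j\Big\|_{L^2}\le(e^s-1-s)^{1/2}+\sqrt{8kd^\delta}\,d^{-1+\delta}\le Ckd^{-1+3\delta}.$$
Also $\mathsf E^*(\Xi^\circ)^2\le knq$. By the Cauchy–Schwarz inequality and (18), outside a negligible event,
$$\mathsf E[\Xi\mid y,y']=\mathsf E^*\Big[\Xi^\circ\Big(1+\sum_j\tilde\ell_j\Big)\Big]+O\big(k^2d^{-1+5\delta}(k/n)^{\theta/2}\big).$$

The main term is affine in the two segments' values of $\Sigma-\Sigma^*$ and $\Lambda$. Its coefficients are polynomially bounded and do not depend on $y,y',a,a'$. We may therefore average it over all queries at negligible cost.

The averages of $\Sigma-\Sigma^*$ vanish. By (14), $\Lambda_{111}$ does not depend on $a'$, and $\Lambda_{222}$ does not depend on $a$. The mixed entries equal $\int(z^2-1)^3d\mu_b+4(\kappa-1)$ and depend on neither. The main term therefore cancels in the alternating sum (17).

In both cases $\mathsf{var}\,h\le Ck^2d^{-1+6\delta}(k/n)^{\theta/2}$. For $\delta<\epsilon\theta/24$, this gives
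$$\mathsf{var}\,h=o(k^2/d). \tag{19}$$

**Step 3: returning to $R_w$.** Put $f_i=f_{-i}(\mathbf y_i)$ and $a_i=\mathbf 1_{\{i>\tau\}}-\pi$. We have
$$R_1(\tau)=\sum_{i\le\tau}(k-f_i),\qquad R_2(\tau)=\sum_{i>\tau}f_i,\qquad \mathsf E_Pf_i=k\pi+O(k/n).$$
Hence $R_w(\tau)-\mathsf E_PR_w(\tau)=\sum_ia_if_i+O(k)$.

Let $\mathsf E_i$ integrate over $\mathbf y_i$ alone, and put $g_i=f_i-\mathsf E_if_i$. By (12), $\sum_i|f_{-i}(y)-f(y)|\le k$ for every $y$. Therefore
$$R_w(\tau)-\mathsf E_PR_w(\tau)=n\pi(1-\pi)h+\sum_ia_ig_i+O(k). \tag{20}$$

For $i\ne l$, let $g_{il}=(1-\mathsf E_i)\big(f_{-i}(\mathbf y_i)-f_{-i,-l}(\mathbf y_i)\big)$. Then $g_i-g_{il}$ does not depend on $\mathbf y_l$, and $\mathsf E_ig_i=\mathsf E_ig_{il}=0$. It follows that $\mathsf Eg_ig_l=\mathsf Eg_{il}g_{li}$.

Moreover, $\mathsf Eg_{il}^2\le\mathsf P((i,l)\in G)$, and these probabilities sum to $nk$. For the diagonal terms, use $\mathsf Eg_i^2\le\mathsf{var}f_i$ together with (12) and (16). We obtain
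$$\mathsf E\Big(\sum_ia_ig_i\Big)^2\le C(nk+nk^2\omega^2)=O(nk)+o(n^2k^2/d).$$
Substituting this, (15) and (19) into (20) proves the expansion.

If $nk\ge d$, the expansion and (1) give $Z_w(\tau)\ge c(\log n)^{3/2}$ with probability tending to one. This eventually exceeds $c_\alpha(G)$. ∎

### A.4 Proof of Theorem 3

By reversing time, assume $\kappa_1>\kappa_0$. Put $\sigma_b^2=\kappa_b+3$, and choose $\eta>0$ so small that
$$(1-\eta)\min\Big(\frac{\sigma_1^2}{\sigma_0^2},\ 1+\frac2{\kappa_1+1}\Big)\ge1+\eta.$$
Call $(i,j)$ *low* if $T(\mathbf y_i,\mathbf y_j)\le-\sigma_1\sqrt{2(1-\eta)\log(n/k)}$.

By Lemma 1, outside a negligible event for $\mathbf y_i$, the conditional expected number of low pairs $(i,j)$ with $j>\tau$ is at least $kn^{\epsilon\eta/2}$. By Chernoff's bound, all edges of $G$ are low outside a negligible event.

For $j\le\tau$, Lemma 1 shows that $(i,j)$ is low with probability at most $C(k/n)^{1+\eta}$. For $j>\tau$ and distinct $i,l,j$, the same bound holds for the probability that both $(i,j)$ and $(l,j)$ are low, by the calculation in (18). Consequently,
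$$\mathsf E\sum_{j\le\tau}\deg_j\le Cnk(k/n)^\eta,\qquad \mathsf E\sum_j\deg_j^2\le nk+Cn^2k(k/n)^\eta\le C(nk)^2n^{-\epsilon\eta}.$$
By Markov's inequality and (2), the numerator of $Z_{\rm diff}(\tau)$ is $-(1+o_p(1))k\tau$ and its denominator is $O_p(nk\,n^{-\epsilon\eta/2})$. The claim holds with $c=\epsilon\eta/3$, and (1) gives consistency. ∎

### A.5 Proof of (1) and (2)

Counting edge heads and tails gives $R_{\rm diff}(t)=\sum_{j\le t}\deg_j-k(n-t)$. Its permutation variance is $\frac{t(n-t)}{n(n-1)}\sum_j(\deg_j-k)^2$. This proves (2).

Let $A$ be the adjacency matrix. On pairs $i\ne j$, decompose $A_{ij}+A_{ji}=\hat A_{ij}+b_i+b_j$ orthogonally, so that $\hat A$ has zero row sums. Substitution gives $R_w(t)-\mathsf E_PR_w(t)=\sum_{i<j\le t}\hat A_{ij}$. Expanding the square gives
$$\mathsf{var}_PR_w(t)=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\sum_{i<j}\hat A_{ij}^2\le2nk .$$

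For $s\le t$, conditioning on the set of the first $t$ observations shows that the permutation correlations of $Z_w$ and $Z_{\rm diff}$, when nondegenerate, are
$$\sqrt{\frac{s(s-1)(n-t)(n-t-1)}{t(t-1)(n-s)(n-s-1)}}\qquad\text{and}\qquad\sqrt{\frac{s(n-t)}{t(n-s)}}.$$
Both processes thus satisfy $\mathsf E_P(Z(t)-Z(s))^2\le C(t-s)/n$ on the scan range. At each of the $O(\log n)$ dyadic scales, the largest increment has $L^2$ norm $O(1)$. Summing over the scales and applying Markov's inequality gives $c_\alpha(G)\le C\log n$. ∎
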